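\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{The Switching Cost of Linear Markov Decision Processes\\ When No State Is Likely}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In applications such as treatment planning, the deployed policy should be deterministic and should rarely change, and the state space is so large that a state seldom recurs. For linear Markov decision processes (MDPs) with feature dimension $d$ and horizon $H$, \citet{gao2021} showed that $\widetilde\Theta(dH)$ switches between deterministic policies are necessary and sufficient. Their lower bound relies on states that are visited with probability one. We ask what the switching cost is when initial states are i.i.d.\ and no state has probability more than $\alpha$ at any step. Let $K$ be the number of episodes. For $\alpha\le K^{-1/2}$ we obtain $\widetilde O(\sqrt{d^5H^9K})$ regret with $O(H\log\log K)$ switches between deterministic Markov policies, so the dimension disappears from the switching cost. For larger $\alpha$ the cost rises in steps. With $A$ actions and $\alpha=K^{-\rho}$ for a fixed $\rho>0$, we show that
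\[
\widetilde\Theta\Big(H\cdot\min\big\{d,\ A^{\lceil 1/(2\rho)\rceil-1}\big\}\Big)
\]
switches are necessary and sufficient for $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$ regret. We assume neither reachability nor feature diversity. Our algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In medicine, recommendation and large computer systems, each new policy has to be reviewed before it is put to use. This has motivated the study of reinforcement learning (RL) with a low \emph{switching cost}, in which the agent deploys deterministic policies and changes them only a few times \citep{bai2019}. These applications also have very large state spaces. \citet{gao2021} therefore studied the linear MDP. They obtained $\widetilde O(\sqrt{d^3H^4K})$ regret with $O(dH\log K)$ global switches, and showed that $\Omega(dH/\log d)$ switches are needed for sublinear regret.

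Their hard instance is a combination lock. The agent returns to one state again and again, and a deterministic policy can try only one action there per step. The motivating applications look different. If a state is a patient's record, then no single state is likely, and one deterministic policy can try different treatments on similar patients. This leads to two questions.
\begin{enumerate}
\item \textbf{Small atoms}: Does the factor $d$ in the switching cost survive when every state has small probability? For a known model without atoms, randomization is classically known to be unnecessary. A learner, however, does not know the state distributions and cannot estimate them on a large state space.
\item \textbf{Intermediate atoms}: How does the switching cost depend on the largest probability $\alpha$ of a state? One might expect that any $\alpha\ll1/d$ leaves enough states to explore all $d$ directions at once.
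\end{enumerate}

We answer both questions for i.i.d.\ initial states. The expectation in the second question turns out to be wrong, and the scale that matters is $K^{-1/2}$. Our contributions are as follows.
\begin{itemize}
\item For every fixed integer $j\ge0$ we give an algorithm with $\widetilde O(HA^j)$ switches whose regret is $\sqrt K+\alpha^{j+1}K$, up to polynomial factors in $d,H,A$ and logarithms. For $j=0$ it makes $O(H\log\log K)$ switches and has regret $\widetilde O(\sqrt{d^5H^9K}+d^2H^4\alpha K)$. To our knowledge, all earlier $\sqrt K$-regret algorithms for linear MDPs with deterministic policies have switching bounds of order at least $dH$.
\item We prove that the regret is $\Omega((\alpha/2)^jHK)$ unless the agent deploys $\widetilde\Omega(H\min\{d,A^j\})$ policies. Together, the two bounds determine the switching cost of $\sqrt K$ regret up to logarithmic factors whenever $\alpha$ is a fixed negative power of $K$.
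\end{itemize}

\section{Related Work}
\label{sec:rel}
Switching cost in tabular RL was introduced by \citet{bai2019}, and their bound was improved by \citet{zhang2020}. \citet{qiao2022} showed that with $S$ states, $\Theta(HSA\log\log K)$ global switches between deterministic policies are necessary and sufficient for $\sqrt K$ regret. For linear MDPs \citep{yang2019,jin2020}, the bound $O(dH\log K)$ is due to \citet{gao2021} and \citet{wang2021}, and \citet{he2023} combined logarithmic switching with nearly minimax regret. \citet{huang2022} proved an $\Omega(dH)$ lower bound for deterministic policies. The instances behind these lower bounds have large atoms.

Fewer switches suffice if the deployed policies may randomize. \citet{ruan2021} use $O(\log\log K)$ batches for linear bandits with i.i.d.\ contexts, and \citet{zhang2022} use $O(H+\log\log K)$ batches for tabular MDPs. For reward-free exploration of linear MDPs, $H$ deployments of mixture policies suffice. This was shown under reachability assumptions by \citet{huang2022} and \citet{qiao2023}, and without them by \citet{zhang2025}. We borrow layer-by-layer exploration from these works, and the truncation of poorly covered state-action pairs from \citet{qiao2022} and \citet{zhang2025}. When an adversary picks the initial states, \citet{zhao2023} prove an $\Omega(dH/\log K)$ lower bound for arbitrary algorithms.

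Replacing a randomized rule by a deterministic one is called purification. It goes back to \citet{dww1951}, and \citet{feinberg2019} establish it for atomless MDPs. These are existence theorems for a given model. \citet{cotter2019} purify classifiers by hashing the input, which is the one-step version of our rounding. We need a quantitative statement for many steps that remains useful for events far less likely than a single atom. Our assumption also differs from smoothed contexts \citep{kannan2018}, where noise makes the features diverse. Here the features may ignore the noise entirely, so exploration remains hard.

\section{Preliminaries}
\label{sec:pre}
\subsection{Notations}
We write $[N]=\{1,\dots,N\}$ and $\clip(t)=\min\{1,\max\{0,t\}\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|u\|_M^2=u^\top Mu$. The positive semidefinite order is $\preccurlyeq$. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ suppress logarithmic factors.

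\subsection{Markov Decision Process}
An episodic MDP has a measurable state space $\states$, actions $\actions=[A]$ with $A\ge2$, a horizon $H$, transition kernels $\PP_h$ and rewards $r_h(x,a)\in[0,1]$. There are $K\ge4$ episodes. In episode $k$ the agent selects a policy $\pi_k$, and then an initial state is drawn independently from an unknown distribution $\nu$. We write $\E^\pi$ for expectation over the trajectory $(x_1,a_1,x_2,\dots)$ of $\pi$, and $V_h^\pi,V_h^*,Q_h^*$ for the usual value functions. With $\bar V^\pi=\E_{x\sim\nu}V_1^\pi(x)$ and $\bar V^*=\E_{x\sim\nu}V_1^*(x)$, let
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(\bar V^*-\bar V^{\pi_k}\big).
\]
Evaluating the values at the realized initial states gives the same expectation. By Azuma's inequality it changes the regret by $\widetilde O(H\sqrt K)$ with high probability.

\subsection{Linear Markov Decision Process}
The agent knows a feature map $\phi:\states\times\actions\to\mathbb R^d$ with $\|\phi\|\le1$. There are unknown vectors $\theta_h$ and vectors of signed measures $\mu_h$ such that
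\[
\PP_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r_h(x,a)=\langle\phi(x,a),\theta_h\rangle .
\]
We use the standard normalization $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

\begin{definition}
Let $\alpha\in(0,1]$. The MDP is \emph{$\alpha$-diffuse} if the agent knows a measurable partition of $\states$ into countably many cells such that every cell $c$ has $\nu(c)\le\alpha$ and $\PP_h(c\mid x,a)\le\alpha$ for all $h,x,a$.
\end{definition}

If $\states$ is countable, the cells can be single states, and $\alpha$ bounds the largest atom. If some coordinate of the state has conditional density at most a known constant, then short intervals of that coordinate give any desired $\alpha$.

\subsection{Switching Cost}
Every deployed policy is deterministic and Markov, that is, a map $\pi:\states\times[H]\to\actions$. The global switching cost is
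\[
N_{\rm switch}^{\rm gl}=\sum_{k=1}^{K-1}\mathbb I\{\pi_k\ne\pi_{k+1}\}.
\]
In both the upper and the lower bound, the algorithm may use random bits to decide which policy to deploy.

\section{Algorithm and Result}
\label{sec:alg}
Algorithm~\ref{alg:main} runs in phases and keeps a set $\actions_h(x)$ of \emph{active} actions for each step and state. A Markov policy, possibly randomized, is \emph{admissible} if it plays only active actions. A phase has one stage for each step $h$. The stage finds $m$ admissible deterministic policies that together explore step $h$, and runs each for $n$ episodes. At the end of the phase, provably suboptimal actions are removed.

\paragraph{Parameters.}
The inputs are $\alpha$, a failure probability $p$, and an integer $j\ge0$. Let $\iota=\log(2dHAK/(\alpha p))$ and $\gamma=2d\log(1+K)$. For $j=0$ set $L=0$ and $m=1$. For $j\ge1$ set
\[
L=\lceil5000\gamma^2H^2(2AH)^j\rceil,\qquad m=\lceil jA^j\log(LA)\rceil .
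\]
Let $\beta=c_\beta\sqrt{(d^2+L)\iota}$ for an absolute constant $c_\beta\ge1$. A phase with sample size $n$ uses
\begin{equation}\label{eq:eps}
\xi=10H\beta\sqrt{\gamma/n},\qquad \eps=40m\xi+5000\gamma\,\big(2\alpha(H+L)\big)^{j+1}.
\end{equation}

\paragraph{Truncation.}
For a symmetric matrix $W$, define the following functions of $(x,a)$:
\[
\psi_W=\frac{W\phi}{\max\{1,\|W\phi\|\}},\qquad \chi_W=1-\|\psi_W\|^2 .
\]
Stage $l$ selects a matrix $W_l$, and we abbreviate $\chi_l=\chi_{W_l}$. One can think of $\chi_l$ as the probability of surviving step $l$, which is zero on poorly covered pairs. Let
\[
\omega_h=\prod_{l<h}\chi_l(x_l,a_l),\qquad J_h(\pi,f)=\E^\pi\big[\omega_h f(x_h,a_h)\big].
\]
For scalar $f$, let $J_h^{\max}(f)$ be the maximum of $J_h(\pi,f)$ over admissible $\pi$. Backward induction shows that a deterministic policy attains it.

\paragraph{Estimation.}
Let $(\phi_k,r_k,x_k')$ be the features, rewards and next states seen at step $l$ during stage $l$ of the current phase. Put $\Lambda_l=I+\sum_k\phi_k\phi_k^\top$ and
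\[
\widehat\PP_lg=\phi^\top\Lambda_l^{-1}\sum_k\phi_kg(x_k'),\qquad
\hat r_l=\phi^\top\Lambda_l^{-1}\sum_k\phi_kr_k,\qquad b_l=\beta\|\phi\|_{\Lambda_l^{-1}} .
\]
For a deterministic $\pi$ and a $[0,1]$-valued $f$, compute backwards
\begin{equation}\label{eq:fqe}
F_h=f,\qquad g_l(x)=F_l(x,\pi(x,l)),\qquad F_l=\chi_l\cdot\clip(\widehat\PP_lg_{l+1})\quad(l<h).
\end{equation}
The estimate $\widehat J_h(\pi,f)$ is the average of $g_1$ over $n$ initial states collected at the start of the phase. The estimate $\widehat J_h^{\max}(f)$ is defined in the same way with $g_l(x)=\max_{a\in\actions_l(x)}F_l(x,a)$.

\paragraph{Candidate policies.}
At the outset, each cell is placed independently and uniformly in one of $R=\lceil2(H+1)d^3/(p\alpha^2)\rceil$ \emph{buckets}. A \emph{site} is a pair consisting of a step and a bucket. Candidates are built in three operations.

A \emph{softmax rule} at step $l$ plays $a\in\actions_l(x)$ with probability proportional to
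\[
\exp\big(\psi_W^\top M\psi_W+\chi_W\,\phi^\top w\big)(x,a),\qquad \|W\|,\ \|M\|_F,\ \|w\|\le3\sqrt d\,HK\log A .
\]
By Lipschitz continuity in the parameters, there are $e^{O(d^2\iota)}$ softmax rules such that every softmax rule is within total variation distance $1/(HK)$ of one of them, uniformly in $x$. Mix each of these with the uniform distribution on $\actions_l(x)$, giving the latter weight $1/(2H)$. Call the resulting finite set $\Sigma_l$.

A \emph{seed} $U$ gives each site an independent uniform label in $(0,1]$. \emph{Rounding} a policy $\sigma$ with $U$ means playing, at step $l$ and state $x$, the least $a$ for which $\sum_{a'\le a}\sigma_l(a'\mid x)$ is at least the label of the current site.

\emph{Patching} a site with an action $a$ means playing $a$ at all states of that site where $a$ is active.

Stage $h$ has its own $\lceil3\iota\rceil$ independent seeds. Its candidate set $\Pi_h$ consists of all policies obtained by choosing $\sigma_l\in\Sigma_l$ for $l\le h$, rounding with one of these seeds, and patching at most $L$ sites. After step $h$, candidates play the least active action. Every candidate is deterministic, Markov and admissible.

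The stage searches for $\pi^1,\dots,\pi^m\in\Pi_h$ and a symmetric $W$ with $\|W\|\le\sqrt K$ such that
\begin{equation}\label{eq:test}
\widehat J_h^{\max}(\|\psi_W\|^2)\le2\gamma\eps,\qquad
\frac{\|Wu\|^2}{n}+\sum_{i=1}^m\widehat J_h\big(\pi^i,(u^\top\psi_W)^2\big)\ge\frac\eps{10}\quad\text{for all unit }u .
\end{equation}
The first condition says that no admissible policy sees large features after rescaling by $W$. The second says that the chosen policies cover every direction at that scale.

\begin{algorithm}[t]
\caption{Action Elimination with Rounded Exploration Policies}\label{alg:main}
\begin{algorithmic}[1]
\State Draw the buckets. Set $\actions_h(x)\gets\actions$ for all $h,x$, and $\bar K\gets K/(Hm+1)$.
\For{phase $s=1,2,\dots$, until $K$ episodes have been played}
\State Set $n\gets\lceil\bar K^{1-2^{-s}}\rceil$ and define $\eps$ by \eqref{eq:eps}. Let $\pi^0$ play the least active action.
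\State \textbf{if} $\eps>1$ \textbf{then} run $\pi^0$ for $(Hm+1)n$ episodes and go to the next phase.
\Statex\textit{Exploration}
\State Draw the seeds of all stages. Run $\pi^0$ for $n$ episodes to collect initial states.
\For{stage $h=1,\dots,H$}
\State Find $W$ and $\pi^1,\dots,\pi^m$ satisfying \eqref{eq:test}. If there are none, take $W=0$ and $\pi^i=\pi^0$.
\State Set $W_h\gets W$ and run each $\pi^i$ for $n$ episodes.
\EndFor
\Statex\textit{Elimination}
\State Set $\widehat V_{H+1}\gets0$ and $\bar e_{H+1}\gets0$.
\For{step $h=H,\dots,1$}
\State $\widehat Q_h\gets H\clip\big((\hat r_h+\widehat\PP_h\widehat V_{h+1})/H\big)$, \quad $\widehat V_h(x)\gets\max_{a\in\actions_h(x)}\widehat Q_h(x,a)$.
\State $e_h\gets\clip\big(3b_h+\widehat\PP_h\bar e_{h+1}\big)$, \quad $\bar e_h(x)\gets\max_{a\in\actions_h(x)}e_h(x,a)$.
\EndFor
\State $\actions_h(x)\gets\{a\in\actions_h(x):\widehat Q_h(x,a)\ge\widehat V_h(x)-2H\bar e_h(x)\}$ for all $h,x$.
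\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret and Switching Cost of Algorithm~\ref{alg:main}]\label{thm:main}
There is an absolute constant $c_\beta$ such that the following holds for every $j\ge0$, $p\in(0,1)$ and $\alpha$-diffuse linear MDP. With probability at least $1-p$,
\[
\mathrm{Regret}(K)=\widetilde O\Big(\sqrt{m^3d^3(d^2+L)H^9K}+d^2H^3\big(2\alpha(H+L)\big)^{j+1}K\Big),
\]
where $\widetilde O$ hides an absolute constant and a fixed power of $\iota$. On every run,
\[
N_{\rm switch}^{\rm gl}\le(Hm+1)\big(\lceil\log_2\log_2K\rceil+1\big).
\]
\end{theorem}

For fixed $j$ the switching cost is $\widetilde O(HA^j)$, and the times at which switches can occur are fixed in advance. An $\alpha$-diffuse MDP is also diffuse for every larger parameter. Running the algorithm with $j=0$ and $\alpha=K^{-1/2}$ therefore gives the following.

\begin{corollary}[Small Atoms]\label{cor:small}
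If the linear MDP is $\alpha$-diffuse for some $\alpha\le K^{-1/2}$, then regret $\widetilde O(\sqrt{d^5H^9K})$ is achievable with high probability using $O(H\log\log K)$ switches between deterministic Markov policies.
\end{corollary}

Compared with \citet{gao2021}, this removes the factor $d$ from the switching cost and replaces $\log K$ by $\log\log K$. In exchange, the regret has larger polynomial factors and the search in \eqref{eq:test} is not computationally efficient. We also need i.i.d.\ initial states. The remark at the end of Appendix~\ref{app:lb} shows that the corollary fails for arbitrary ones.

\section{Proof Sketch of Theorem~\ref{thm:main}}
\label{sec:sketch}
The number of switches can be read off the schedule. The work lies in showing that so few policies explore well enough. This section states the main lemmas for a fixed phase with $\eps\le1$, and Appendix~\ref{app:ub} proves them.

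\subsection{Regret Analysis}
Call stage $h$ \emph{successful} if every admissible $\pi$ satisfies
\begin{equation}\label{eq:success}
J_h(\pi,1-\chi_h)\le3\gamma\eps\qquad\text{and}\qquad J_h(\pi,\chi_hb_h)\le\xi/H .
\end{equation}
That is, little probability is truncated, and the regression error on the rest is small. The second bound does not involve $\eps$, which keeps errors from compounding over the stages. Let $\mathfrak E$ be the event that all regressions of the phase are accurate, as defined in Lemma~\ref{lem:reg}.

\begin{lemma}\label{lem:elim}
Suppose that $\mathfrak E$ holds, all stages are successful, and all optimal actions are active. Then all optimal actions survive the elimination, and every policy $\pi$ that is admissible afterwards has $\bar V^*-\bar V^\pi\le16H^3\gamma\eps$.
\end{lemma}

We eliminate actions, in the manner of \citet{evendar2006} and \citet{xu2021}, because the surviving set of policies is then closed under changes at individual states. Rounding and patching thus keep a policy near-optimal.

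\subsection{Switching Cost Analysis}
We show that \eqref{eq:test} has a solution with only $m$ policies. Fix a stage $h$ and the matrices $W_1,\dots,W_{h-1}$. First, a log-determinant potential like that of \citet{gao2021} produces a mixture that explores step $h$. The mixture exists only in the analysis, so its size does not matter.

\begin{lemma}\label{lem:design}
There are a symmetric $W$ with $\|W\|\le\sqrt K$ and a convex combination $X$ of matrices $J_h(\pi,\psi_W\psi_W^\top)$, with admissible $\pi$, such that
\[
J_h^{\max}(\|\psi_W\|^2)\le\gamma\eps\qquad\text{and}\qquad W^2/n+X\succcurlyeq(\eps/2)I .
\]
\end{lemma}

The usual conversion of a mixture into a Markov policy uses ratios of state densities, which the agent cannot learn. We only need to preserve the matrix $X$. Maximum causal entropy duality \citep{ziebart2010} does this within a known parametric family.

\begin{lemma}\label{lem:softmax}
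For $W$ and $X$ as in Lemma~\ref{lem:design}, some $\sigma\in\Sigma_1\times\dots\times\Sigma_h$ has $J_h(\sigma,\psi_W\psi_W^\top)\succcurlyeq X/2-I/K$.
\end{lemma}

The last step removes the randomization. It is the only one that uses diffuseness.

\begin{lemma}[Rounding]\label{lem:round}
Suppose that every bucket has probability at most $2\alpha$ under $\nu$ and under every $\PP_l(\cdot\mid x,a)$. Let $\sigma$ be an admissible policy for the first $h$ steps that gives each active action probability at least $1/(2AH)$. Let $Z\succcurlyeq0$ be a matrix-valued function of $(x_1,a_1,\dots,x_h,a_h)$ with $\tr Z\le1$ and $\E^\sigma\tr Z\le z$. With probability at least $1/2$ over a seed $U$, there are $\pi^1,\dots,\pi^m$, each obtained by rounding $\sigma$ with $U$ and patching at most $L$ sites, such that
\[
\sum_{i=1}^m\E^{\pi^i}Z\succcurlyeq\E^\sigma Z-\Delta I,\qquad
\Delta=\sqrt{2z(2H\alpha)^{j+1}}+zH\sqrt{\frac{2(2AH)^j}{L}}+(2L\alpha)^{j+1}.
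\]
For $j=0$ the last two terms of $\Delta$ are omitted.
\end{lemma}

Rounding alone can fail, because all the useful trajectories may pass through a single site. However, only a few sites can carry a large share of $\tr Z$, and a trajectory is unlikely to meet more than $j$ of them. It therefore suffices to try all combinations of actions on every $j$ such sites. About $A^j$ patches do this for all $j$-tuples at once. The remaining sites are handled by a second moment computation with two trajectories, as in the study of directed polymers \citep{bolthausen1989}.

\section{Lower Bound}
\label{sec:lb}
The next theorem shows that each factor of $A$ in Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:lb}
Let $j\ge0$, $d\ge4$, $H\ge4j$ and $\alpha\in(0,1]$. Put $q=\min\{A^j,\lfloor d/2\rfloor-1\}$ and $D=\lceil\log_2(16K^2)\rceil$. Suppose that an algorithm deploys deterministic policies and makes at most $N$ switches, where
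\[
N+1\le\frac q4\max\Big\{1,\frac H{4D}\Big\}.
\]
Then there is an $\alpha$-diffuse linear MDP with finitely many states on which
\[
\E\,\mathrm{Regret}(K)\ge\frac18\Big(\frac\alpha2\Big)^jHK .
\]
\end{theorem}

\begin{corollary}[Switching Cost of $\sqrt K$ Regret]\label{cor:stairs}
Fix $\rho>0$ and let $\alpha=K^{-\rho}$, $j=\lceil1/(2\rho)\rceil-1$, $d\ge4$ and $H\ge4j$. Put $N^*=H\min\{d,A^j\}$. On $\alpha$-diffuse linear MDPs:
\begin{enumerate}
\item $\widetilde O(N^*)$ switches suffice for regret $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$.
\item If $N+1\le cN^*/\log K$, then every algorithm with at most $N$ switches has worst-case expected regret $\Omega(HK^{1-j\rho})$, where $1-j\rho>1/2$.
\end{enumerate}
Here $c>0$ is absolute. The other constants and the degree of the polynomial depend only on $\rho$.
\end{corollary}

\begin{proof}
We have $j\rho<1/2\le(j+1)\rho$. The second claim follows from Theorem~\ref{thm:lb}, since $q\ge\min\{d,A^j\}/5$. For the first claim, use Theorem~\ref{thm:main} if $A^j\le d$. Otherwise use the algorithm of \citet{gao2021}, which has $\widetilde O(\sqrt{d^3H^4K})$ regret and $O(dH\log K)$ switches on every linear MDP.
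\end{proof}

Up to logarithms, the cost is thus $H$ for $\rho\ge1/2$, $HA$ for $1/4\le\rho<1/2$, $HA^2$ for $1/6\le\rho<1/4$, and so on until it reaches $dH$. If $A\ge d$, there is a single jump from $H$ to $dH$ at $\alpha=K^{-1/2}$.

\subsection{Proof Sketch of Theorem~\ref{thm:lb}}
Every state carries a fresh uniform serial number with about $1/\alpha$ possible values. An episode begins in an $A$-ary tree of depth $j$, and the agent can descend only when the serial number is $1$. A deterministic policy can therefore reach only one leaf, which happens with probability about $\alpha^j$. Each of $q$ leaves starts its own combination lock, and exactly one lock ends in a reward.

Inside a lock the policy can use the serial numbers as coins. Even so, $K$ episodes take it only $O(\log K)$ steps beyond the known part of the key, as in the lower bounds for randomized policies of \citet{huang2022} and \citet{zhang2022}. Each lock thus costs $\Omega(H/\log K)$ deployments, and the tree makes these costs add.

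\section{Conclusion and Future Works}
\label{sec:con}
With i.i.d.\ initial states, the factor $d$ in the switching cost of linear MDPs comes from atoms. It disappears when all atoms are below $K^{-1/2}$, and it returns one factor of $A$ at a time as they grow. Several questions remain.

\paragraph{Computational Efficiency.}
Our algorithm searches an exponentially large class. We do not know whether Corollary~\ref{cor:small} can be achieved in polynomial time, or with minimax dependence on $d$ and $H$.

\paragraph{Moderate Atoms.}
The upper bound contains $(2\alpha(H+L))^{j+1}$, while the corresponding lower bound contains $(\alpha/2)^{j+1}$. The two give the same power of $K$, but they do not settle the regime where $1/\alpha$ is a small polynomial in $d$ and $H$.

\paragraph{Logarithmic Factors.}
For small atoms our bounds are $O(H\log\log K)$ and $\Omega(H/\log K)$. We leave the exact order open.

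\appendix
\section{Upper Bound Proof}
\label{app:ub}
Throughout this section, $\delta=p/(12HK)$. Note that $\delta\ge e^{-2\iota}$ and $\beta,\gamma\ge1$.

\subsection{Basic properties of the buckets and the estimates}

\begin{lemma}\label{lem:bucket}
With probability at least $1-p/2$, every bucket has probability at most $2\alpha$ under $\nu$ and under every $\PP_h(\cdot\mid x,a)$.
\end{lemma}

\begin{proof}
Let $\nu_0=\nu$, and for $h\ge1$ let $\nu_h$ be the sum of the total variation measures of the $d$ coordinates of $\mu_h$. Then $\PP_h(\cdot\mid x,a)\le\nu_h$ and $\nu_h(\states)\le d^{3/2}$.

Fix $h$. Suppose that a bucket has $\nu_h$-mass $t$, of which $t'$ lies outside its heaviest cell. The sum of $\nu_h(c)\nu_h(c')$ over ordered pairs of distinct cells in this bucket is $\sum_c\nu_h(c)(t-\nu_h(c))\ge tt'\ge t'^2$. The total of these sums over all buckets has expectation at most $d^3/R$. By Markov's inequality, every bucket has $t'\le\alpha$ except with probability $d^3/(R\alpha^2)$. The heaviest cell adds at most $\alpha$ to the initial or transition probability of the bucket. A union bound over $h=0,\dots,H$ finishes the proof.
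\end{proof}

From now on we fix buckets with this property. Until the proof of Theorem~\ref{thm:main}, we consider one complete phase with $\eps\le1$ and condition on the earlier phases. The active sets are then fixed. From \eqref{eq:eps} and $n\le K$,
\begin{equation}\label{eq:sizes}
\eps\ge16/K,\qquad 3\beta\le\sqrt K,\qquad n\eps\ge n\eps^2\ge400^2\iota .
\end{equation}

Let $\mathcal F$ consist of the $[0,1]$-valued functions
\[
\|\psi_W\|^2,\qquad(u^\top\psi_W)^2,\qquad\chi_W\clip(\phi^\top w),\qquad\clip(\phi^\top w+\|W\phi\|),
\]
where $\|W\|\le\sqrt K$, $\|w\|\le2\sqrt K$ and $\|u\|=1$. Let $\mathcal V$ consist of the functions $x\mapsto F(x,\pi(x,l))$ and $x\mapsto\max_{a\in\actions_l(x)}F(x,a)$, where $F\in\mathcal F$, $l\in[H]$ and $\pi\in\bigcup_h\Pi_h$.

The coefficient vector of our ridge regression has norm at most that of the vector of targets. Together with \eqref{eq:sizes}, this shows that $\mathcal V$ contains $\widehat V_l/H$, $\bar e_l$, and all functions $g_l$ that arise in \eqref{eq:test}. Given the seeds, there are at most $e^{O(d^2\iota)}(1+RA)^L$ maps $\pi(\cdot,l)$. The functions in $\mathcal F$ are $O(1)$-Lipschitz in their $O(d^2)$ parameters. So $\mathcal V$ has a $1/K$-cover in the supremum norm of size $e^{O((d^2+L)\iota)}$.

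\begin{lemma}\label{lem:reg}
Let $\mathfrak E$ be the event that for all $g\in\mathcal V$ and $l\in[H]$, pointwise,
\[
|\widehat\PP_lg-\PP_lg|\le b_l,\qquad|\hat r_l-r_l|\le b_l,
\]
and the average of $g$ over the $n$ collected initial states is within $\beta/\sqrt n$ of $\E_\nu g$. If $c_\beta$ is large enough, then $\mathfrak E$ has probability at least $1-(H+1)\delta$.
\end{lemma}

\begin{proof}
Condition on the seeds, on the stages before $l$, and on the state-action pairs at step $l$ in stage $l$. The next states $x_k'$ are then independent. Let $\eta_k$ be $g(x_k')$ minus its conditional mean, and let $w_g=\int g\,d\mu_l$. Then
\[
\widehat\PP_lg-\PP_lg=\phi^\top\Lambda_l^{-1}\Big(\sum_k\phi_k\eta_k-w_g\Big),\qquad\|w_g\|_{\Lambda_l^{-1}}\le\sqrt d .
\]
For a unit vector $u$ we have $\sum_k(u^\top\Lambda_l^{-1/2}\phi_k)^2\le1$. Apply Hoeffding's inequality for every $g$ in the cover and every $u$ in a $1/2$-net of the sphere of size $5^d$. With probability at least $1-\delta$, this gives $\|\sum_k\phi_k\eta_k\|_{\Lambda_l^{-1}}=O(\sqrt{(d^2+L)\iota})$ on the cover. Passing to an arbitrary $g\in\mathcal V$ changes each of at most $K$ numbers $\eta_k$ by at most $2/K$, and so changes the norm by at most $2$. Cauchy--Schwarz gives the first bound.

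The second bound follows from $\hat r_l-r_l=-\phi^\top\Lambda_l^{-1}\theta_l$. The claim on initial states is Hoeffding's inequality on the same cover.
\end{proof}

\begin{lemma}\label{lem:eval}
Suppose that $\mathfrak E$ holds and stages $1,\dots,h-1$ are successful. Then for all $f\in\mathcal F$ and $\pi\in\Pi_h$,
\[
|\widehat J_h(\pi,f)-J_h(\pi,f)|\le\xi,\qquad|\widehat J_h^{\max}(f)-J_h^{\max}(f)|\le\xi .
\]
\end{lemma}

\begin{proof}
Telescoping \eqref{eq:fqe} along a trajectory of $\pi$ gives
\begin{equation}\label{eq:tele}
\E_\nu g_1-J_h(\pi,f)=\sum_{l<h}J_l\Big(\pi,\ \chi_l\big(\clip(\widehat\PP_lg_{l+1})-\PP_lg_{l+1}\big)\Big).
\end{equation}
Each term has absolute value at most $J_l(\pi,\chi_lb_l)\le\xi/H$. Replacing $\E_\nu g_1$ by the empirical average adds at most $\beta/\sqrt n\le\xi/H$.

When $g_l$ is defined by a maximum, \eqref{eq:tele} holds with ``$\ge$'' for every admissible $\pi$. It holds with equality for the admissible policy that is greedy for the $F_l$. These two facts give the two sides of the second bound.
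\end{proof}

\subsection{Analysis for switching cost}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $T=\lceil1/\eps\rceil\le2/\eps$ and $S_0=(T/n)I$. For $t=1,\dots,T$, let the admissible policy $\pi^{(t)}$ attain
\[
u_t=J_h^{\max}\big(\min\{1,\|\phi\|^2_{S_{t-1}^{-1}}\}\big),
\]
and set
\[
S_t=S_{t-1}+J_h\bigg(\pi^{(t)},\frac{\phi\phi^\top}{\max\{1,\|\phi\|^2_{S_{t-1}^{-1}}\}}\bigg).
\]
Then $u_t=\tr(S_{t-1}^{-1}(S_t-S_{t-1}))\in[0,1]$, so $\det S_t\ge(1+u_t)\det S_{t-1}\ge e^{u_t/2}\det S_{t-1}$. Since $S_T\preccurlyeq(1+n)S_0$, we obtain $\sum_tu_t\le2d\log(1+n)\le\gamma$.

Take $W=S_T^{-1/2}$, so that $\|W\|\le\sqrt n\le\sqrt K$. For every $t$ we have $\|W\phi\|\le\|\phi\|_{S_{t-1}^{-1}}$. This has two consequences. First, $J_h^{\max}(\|\psi_W\|^2)\le\min_tu_t\le\gamma/T\le\gamma\eps$. Second, $W(S_t-S_{t-1})W\preccurlyeq J_h(\pi^{(t)},\psi_W\psi_W^\top)$. With $X=\frac1T\sum_tJ_h(\pi^{(t)},\psi_W\psi_W^\top)$, it follows that
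\[
I=WS_TW\preccurlyeq T\,(W^2/n+X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
For a symmetric matrix $M$ define
\[
Q_h^M=\psi_W^\top M\psi_W,\qquad V_l^M(x)=\log\sum_{a\in\actions_l(x)}e^{Q_l^M(x,a)},\qquad Q_l^M=\chi_l\,\PP_lV_{l+1}^M\quad(l<h).
\]
Let $\sigma^M$ play an active action $a$ with probability $e^{Q_l^M(x,a)-V_l^M(x)}$, and let $\Phi(M)=\E_\nu V_1^M$. By the chain rule, $\nabla V_l^M$ is the $\sigma^M$-average of $\nabla Q_l^M$, and $\nabla Q_l^M=\chi_l\PP_l\nabla V_{l+1}^M$. These gradients are bounded, which justifies differentiating under the integrals. Hence
\[
\nabla\Phi(M)=J_h(\sigma^M,\psi_W\psi_W^\top).
\]
Since $V_l^M(x)\ge Q_l^M(x,a)$ for each active $a$, we have $\Phi(M)\ge\langle M,J_h(\pi,\psi_W\psi_W^\top)\rangle$ for every admissible $\pi$. Thus $\Phi(M)\ge\langle M,X\rangle$. Also $\Phi(0)\le H\log A$.

Let $\zeta=1/(2HK^2\log A)$, and let $M$ minimize $\Phi(M)-\langle M,X\rangle+\frac\zeta2\|M\|_F^2$. Comparison with $M=0$ gives $\|M\|_F\le2HK\log A$. The first-order condition then gives
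\[
\|J_h(\sigma^M,\psi_W\psi_W^\top)-X\|_F=\zeta\|M\|_F\le1/K .
\]
Moreover $|V_l^M|\le\|M\|+H\log A\le3HK\log A$. So for $l<h$ we have $Q_l^M=\chi_l\phi^\top w_l$, where $w_l=\int V_{l+1}^Md\mu_l$ has norm at most $3\sqrt dHK\log A$. Each step of $\sigma^M$ is therefore a softmax rule.

Replace each rule by its approximation in the finite net. The law of the trajectory moves by at most $1/K$ in total variation, so the matrix moves by at most $1/K$ in operator norm. Mixing with the uniform rule retains at least a fraction $(1-\frac1{2H})^h\ge\frac12$ of the probability of every set of trajectories. The resulting $\sigma$ satisfies $J_h(\sigma,\psi_W\psi_W^\top)\succcurlyeq\frac12(X-2I/K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Step 1: heavy sites.}
For a site $y$, let $\lambda(y)=\E^\sigma[\tr Z\cdot\mathbb I\{y\text{ is visited}\}]$. A trajectory visits one site per step, so $\sum_y\lambda(y)\le Hz$. If $j=0$, call every site \emph{light}. If $j\ge1$, call $y$ \emph{heavy} when $\lambda(y)>Hz/L$, and light otherwise. There are at most $L$ heavy sites, and for $j\ge1$,
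\begin{equation}\label{eq:light}
\sum_{y\text{ light}}\lambda(y)^2\le H^2z^2/L .
\end{equation}
By conditioning step by step, any fixed policy visits $j+1$ given sites with probability at most $(2\alpha)^{j+1}$. Let $Z'$ equal $Z$ on trajectories with at most $j$ heavy sites, and $0$ on the others. A union bound gives
\begin{equation}\label{eq:step1}
\E^\sigma Z'\succcurlyeq\E^\sigma Z-(2L\alpha)^{j+1}I .
\end{equation}

\emph{Step 2: rounding the light sites.}
Let $\sigma_U$ play the rounded action at light sites and randomize according to $\sigma$ at heavy sites. Put $G(U)=\E^{\sigma_U}Z'$. The state at step $l$ is independent of the labels of step $l$, so $\E_UG(U)=\E^\sigma Z'$.

Draw $U$, and then draw two trajectories $\tau,\tau'$ of $\sigma_U$ that are independent given $U$. Write $\E_{\rm c}$ for their joint law, and $\E_{\rm i}$ for the law of two independent trajectories of $\sigma$. Then
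\begin{equation}\label{eq:var}
\E_U\|G(U)-\E^\sigma Z'\|_F^2=\E_{\rm c}\langle Z'(\tau),Z'(\tau')\rangle-\E_{\rm i}\langle Z'(\tau),Z'(\tau')\rangle,
\end{equation}
where $0\le\langle Z'(\tau),Z'(\tau')\rangle\le\tr Z(\tau)\tr Z(\tau')$.

The two laws have the same initial distribution and the same state transitions. They also choose actions in the same way, except at steps where the two states $x,x'$ lie in the same light site. At such a step, the coupled probability of active actions $(a,a')$ is at most
\[
\sigma_l(a\mid x)\le2AH\,\sigma_l(a\mid x)\,\sigma_l(a'\mid x').
\]
Let $\kappa$ be the number of light sites shared by $\tau$ and $\tau'$. The likelihood ratio of the coupled law to the independent law is therefore $1$ on $\{\kappa=0\}$, and at most $(2AH)^\kappa$ everywhere. We split the first term on the right of \eqref{eq:var} into three parts.
\begin{itemize}
\item The part with $\kappa=0$ is at most the second term of \eqref{eq:var}.
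\item The part with $1\le\kappa\le j$ is empty if $j=0$. Otherwise, by \eqref{eq:light}, it is at most
\[
(2AH)^j\,\E_{\rm i}[\kappa\tr Z(\tau)\tr Z(\tau')]=(2AH)^j\sum_{y\text{ light}}\lambda(y)^2\le(2AH)^jH^2z^2/L .
\]
\item For the part with $\kappa>j$, condition on $U$ and $\tau$. Then $\tau'$ is a trajectory of a fixed policy, so it visits $j+1$ of the sites of $\tau$ with probability at most $(2H\alpha)^{j+1}$. As $\tr Z(\tau')\le1$, this part is at most $z(2H\alpha)^{j+1}$.
\end{itemize}
By Markov's inequality and \eqref{eq:step1}, with probability at least $1/2$ we have $G(U)\succcurlyeq\E^\sigma Z-\Delta I$.

\emph{Step 3: patching the heavy sites.}
If $j=0$, then $\sigma_U$ is the rounded policy and we are done. Let $j\ge1$. We use a covering array \citep{kleitman1973}. Draw $m$ independent uniform maps $[L]\to\actions$. The probability that some assignment of actions to $j$ indices is matched by none of them is at most $(LA)^j(1-A^{-j})^m<1$. Since $L\ge j$, there are thus $m$ assignments of actions to the heavy sites such that every assignment to at most $j$ heavy sites extends to one of them. Let $\pi^i$ be the rounding of $\sigma$ with $U$, patched with the $i$-th assignment.

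The trajectory law of a Markov policy $\pi$ has density $\prod_l\pi_l(a_l\mid x_l)$ with respect to the measure formed from $\nu$, the transition kernels, and counting measure on actions. Take a trajectory with $Z'\ne0$ and positive density under $\sigma_U$. This density is at most $1$. The trajectory plays the rounded action at light sites, and it plays active actions at its heavy sites, of which there are at most $j$. So its density under some $\pi^i$ equals $1$. Integrating gives $\sum_i\E^{\pi^i}Z\succcurlyeq G(U)$.
\end{proof}

\subsection{Every stage is successful}

\begin{fact}[Matrix Chernoff bound, \citealp{tropp2012}]\label{fact:chernoff}
Let $X_k$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|X_k\|\le1$ and $\sum_k\E X_k\succcurlyeq tI$. Then $\sum_kX_k\succcurlyeq(t/2)I$ with probability at least $1-de^{-t/8}$.
\end{fact}

\begin{lemma}\label{lem:stage}
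With probability at least $1-4H\delta$, the event $\mathfrak E$ holds and all stages are successful.
\end{lemma}

\begin{proof}
Besides $\mathfrak E$, we use two events per stage, each of which fails with probability at most $\delta$.

For the first, fix $W_1,\dots,W_{h-1}$ and take $W$ and $\sigma$ from Lemmas~\ref{lem:design} and~\ref{lem:softmax}. They are independent of the seeds of stage $h$, because earlier stages do not use those seeds. Apply Lemma~\ref{lem:round} with $Z=\omega_h\,(\psi_W\psi_W^\top)(x_h,a_h)$ and $z=\gamma\eps$. By the choice of $L$ and $\eps$,
\[
\Delta\le\frac\eps{50}+\frac\eps{50}+\frac\eps{5000}\le\frac\eps{16}.
\]
Except with probability $2^{-3\iota}\le\delta$, one of the seeds satisfies the conclusion of that lemma. Then, by \eqref{eq:sizes}, there are $\pi^1,\dots,\pi^m\in\Pi_h$ with
\begin{equation}\label{eq:exists}
\frac{W^2}n+\sum_iJ_h(\pi^i,\psi_W\psi_W^\top)\succcurlyeq\Big(\frac\eps4-\frac1K-\frac\eps{16}\Big)I\succcurlyeq\frac\eps8I .
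\end{equation}

For the second event, condition on everything before the episodes of stage $h$, and let $W_h$ and $\pi^1,\dots,\pi^m$ now be the choices of the algorithm. Suppose that
\begin{equation}\label{eq:chosen}
\frac{W_h^2}n+\sum_iJ_h(\pi^i,\psi_{W_h}\psi_{W_h}^\top)\succcurlyeq\frac\eps{16}I .
\end{equation}
Let $\psi_k$ be the value of $\psi_{W_h}$ at step $h$ in the $k$-th episode of the stage. Then $W_h\Lambda_hW_h\succcurlyeq W_h^2+\sum_k\psi_k\psi_k^\top$. Since $\omega_h\le1$, the right side has expectation at least $(n\eps/16)I$. Split $W_h^2$ into $K$ deterministic summands of norm at most $1$. By Fact~\ref{fact:chernoff} and \eqref{eq:sizes}, except with probability $\delta$, \eqref{eq:chosen} implies $W_h\Lambda_hW_h\succcurlyeq(n\eps/32)I$. In that case $W_h$ is invertible and
\begin{equation}\label{eq:cov}
\Lambda_h^{-1}\preccurlyeq\frac{32}{n\eps}W_h^2 .
\end{equation}

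Assume $\mathfrak E$ and all these events, which together fail with probability at most $(3H+1)\delta$. Suppose that the stages before $h$ are successful. We use Lemma~\ref{lem:eval} and $m\xi\le\eps/40$ twice. First, the matrix and policies in \eqref{eq:exists} satisfy \eqref{eq:test}, so the search finds a solution. Second, any solution of \eqref{eq:test} satisfies \eqref{eq:chosen} and $J_h^{\max}(\|\psi_{W_h}\|^2)\le3\gamma\eps$. The latter is the first inequality of \eqref{eq:success}.

Finally, $\chi_h\|W_h\phi\|^2\le\|\psi_{W_h}\|^2$, because $\chi_h=0$ when $\|W_h\phi\|\ge1$. By Cauchy--Schwarz and \eqref{eq:cov}, every admissible $\pi$ has
\[
J_h(\pi,\chi_hb_h)\le\beta\sqrt{J_h\big(\pi,\chi_h\|\phi\|^2_{\Lambda_h^{-1}}\big)}\le\beta\sqrt{\frac{32}{n\eps}\cdot3\gamma\eps}\le\frac\xi H .
\]
So stage $h$ is successful, and the lemma follows by induction.
\end{proof}

\subsection{Proof of the main theorem}

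\begin{proof}[Proof of Lemma~\ref{lem:elim}]
We first show by backward induction that $|\widehat Q_h-Q_h^*|\le He_h$. Optimal actions are active, so the claim at step $h+1$ gives $|\widehat V_{h+1}-V_{h+1}^*|\le H\bar e_{h+1}$. On $\mathfrak E$ it follows that
\[
|\widehat Q_h-Q_h^*|\le H\min\{1,\,2b_h+\PP_h\bar e_{h+1}\}\le He_h .
\]
An optimal action $a$ thus has $\widehat Q_h(x,a)\ge V_h^*(x)-H\bar e_h(x)\ge\widehat V_h(x)-2H\bar e_h(x)$, and it survives. In the same way, every surviving action has $Q_h^*(x,a)\ge V_h^*(x)-4H\bar e_h(x)$. For a policy $\pi$ that plays only surviving actions,
\begin{equation}\label{eq:pd}
\bar V^*-\bar V^\pi=\sum_{h=1}^H\E^\pi\big[V_h^*(x_h)-Q_h^*(x_h,a_h)\big]\le4H\sum_{h=1}^H\E^\pi\bar e_h(x_h).
\end{equation}

Fix $h$. Let $\pi'$ follow $\pi$ before step $h$, and maximize $e_l$ over the old active set at each step $l\ge h$. This policy is admissible for the old active sets. On $\mathfrak E$,
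\[
e_l\le\min\{1,\,4b_l+\PP_l\bar e_{l+1}\}\le(1-\chi_l)+4\chi_lb_l+\chi_l\PP_l\bar e_{l+1}.
\]
We also have $\bar e_h\le(1-\omega_h)+\omega_h\bar e_h$ and $1-\omega_h=\sum_{l<h}\omega_l(1-\chi_l)$. Unrolling these inequalities along $\pi'$ and using \eqref{eq:success},
\[
\E^\pi\bar e_h(x_h)\le\sum_{l=1}^HJ_l(\pi',\,1-\chi_l+4\chi_lb_l)\le3H\gamma\eps+4\xi\le4H\gamma\eps .
\]
Substituting into \eqref{eq:pd} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $n_s$ and $\eps_s$ for the parameters of phase $s$. The schedule is that of \citet{cesa2013}. Once $s\ge\log_2\log_2K$ we have $n_s\ge\bar K/2$, so a complete phase takes at least $K/2$ episodes. There are therefore at most $\lceil\log_2\log_2K\rceil+1$ phases. Each deploys at most $Hm+1$ policies in turn, which proves the switching bound.

If $\bar K<1$, the regret is at most $HK\le H\sqrt{(Hm+1)K}$. So assume $\bar K\ge1$. By a union bound, the conclusion of Lemma~\ref{lem:bucket} and the conclusions of Lemma~\ref{lem:stage} for all complete phases with $\eps_s\le1$ hold with probability at least $1-p$. By Lemma~\ref{lem:elim} and induction, optimal actions then stay active, and each episode of phase $s\ge2$ has regret at most $16H^3\gamma\eps_{s-1}$. This last bound is trivial when $\eps_{s-1}>1$.

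Phase $1$ contributes at most $2H\sqrt{(Hm+1)K}$. For later phases we use $n_s/\sqrt{n_{s-1}}\le2\sqrt{\bar K}$. By \eqref{eq:eps},
\[
\mathrm{Regret}(K)=O\Big(mH^4\gamma^{3/2}\beta\sqrt{HmK}\,\log\log K+H^3\gamma^2\big(2\alpha(H+L)\big)^{j+1}K\Big).
\]
Substituting $\gamma$ and $\beta$ gives the stated bound.
\end{proof}

\section{Analysis for Lower Bound}
\label{app:lb}
\subsection{Construction}
Let $R_0=\lceil1/\alpha\rceil\le2/\alpha$, $B=\lfloor H/(4D)\rfloor$ and $h_*=j+BD\le H/2$. The hypothesis of Theorem~\ref{thm:lb} implies
\begin{equation}\label{eq:budget}
N+1\le q(B+1)/4 .
\end{equation}
In particular $j$ and $B$ are not both zero, so $h_*\ge1$.

Take the complete $A$-ary tree of depth $j$, and keep $q$ leaves together with their ancestors. Number the kept nodes at each depth by elements of $[q]$. A state is a pair of a \emph{type} and a \emph{serial number} in $[R_0]$. The types are the kept nodes, a goal $v$ and a sink $w$. The initial type is the root. The serial number is drawn uniformly and independently at every step, so every state has probability at most $1/R_0\le\alpha$.

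The features are standard basis vectors $\mathbf e_i$ of $\mathbb R^d$, where $2q+2\le d$:
\begin{itemize}
\item At an internal node with serial number $1$, an action whose child is kept has feature $\mathbf e_i$, where $i$ is the number of that child.
\item At leaf $t\in[q]$, action $a$ has feature $\mathbf e_{t+q(a\bmod2)}$.
\item At the goal, every action has feature $\mathbf e_{2q+1}$.
\item All other pairs have feature $\mathbf e_{2q+2}$.
\end{itemize}

The unknown parameters are a leaf $t_*$ and a key in $\{0,1\}^{BD}$ for each leaf. We draw them uniformly and independently. Each coordinate of $\mu_h$ is the uniform distribution on the states of one \emph{target} type:
\begin{itemize}
\item For $h\le j$, coordinate $i$ targets the $i$-th kept node at depth $h$, if there is one.
\item For $j<h\le h_*$, coordinate $t+qb$ targets leaf $t$ if $b$ is bit $h-j$ of the key of $t$.
\item At step $h_*$, the target $t_*$ is replaced by $v$, and all other leaf targets are replaced by $w$.
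\item Coordinate $2q+1$ always targets $v$. All coordinates not yet specified target $w$.
\end{itemize}
Let $\theta_h=\mathbf e_{2q+1}$, so that the reward is $1$ at the goal and $0$ elsewhere. All coordinates of $\mu_h$ are probability measures. Hence this is a linear MDP with the required normalization, and its features do not depend on the unknown parameters.

The actions of a deterministic policy at serial number $1$ determine at most one leaf. We say that the policy \emph{selects} this leaf. It reaches that leaf with probability $R_0^{-j}$ and reaches no other. An optimal policy selects $t_*$ and enters its key, so
\begin{equation}\label{eq:opt}
\bar V^*=R_0^{-j}(H-h_*)\ge(\alpha/2)^jH/2 .
\end{equation}

\subsection{Minimax Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Draw the coins of the algorithm and the serial numbers of all episodes in advance. A \emph{deployment} is a maximal run of episodes with the same policy. We may assume that the algorithm respects its budget on every sequence of observations. There are then at most $\min\{K,N+1\}$ deployments. Divide each key into $B$ consecutive blocks of $D$ bits.

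We compare the real interaction with a simulation that uses the same randomness. In the simulation, when a deployment begins and its policy selects a leaf, the first unopened block of that leaf's key is \emph{opened}, if one remains. Transitions follow the true MDP with one exception: an episode that gets through all opened blocks of its leaf moves to $w$. Thus the simulation does not depend on $t_*$, and it reads a block only after opening it.

Suppose that the $i$-th deployment opens a block. Condition on the coins, all serial numbers, and the blocks opened earlier. The $i$-th policy is then fixed, and the new block is uniform on $\{0,1\}^D$. For any given serial numbers, the policy prescribes one string of $D$ bits on the steps of this block. This string equals the block with probability $2^{-D}$. Consider the following bad events for the simulation.
\begin{enumerate}
\item For some deployment and some episode $k$, the string prescribed under the serial numbers of episode $k$ equals the block opened by that deployment. This has probability at most $K^22^{-D}\le1/16$.
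\item Some deployment's policy matches the block it opens with probability more than $1/2$ over fresh serial numbers. By Markov's inequality, this has probability at most $2K2^{-D}\le1/8$.
\item The leaf $t_*$ is selected by more than $B$ deployments. At most $(N+1)/(B+1)$ leaves are selected so often, and $t_*$ is independent of the simulation. By \eqref{eq:budget}, this has probability at most $1/4$.
\end{enumerate}

With probability at least $1/2$, none of these occurs. Assume this is the case. The two interactions can first differ only when an episode gets through all opened blocks of its leaf. If its deployment opened a block, this is excluded by the first event. If not, the leaf has been selected more than $B$ times. It is then not $t_*$, and both interactions move to $w$. So the two interactions coincide.

A policy that does not select $t_*$ has value $0$. Every deployment that selects $t_*$ opens a block, and since the second event does not occur, its policy has value at most $\bar V^*/2$. Hence $\mathrm{Regret}(K)\ge K\bar V^*/2$ with probability at least $1/2$. By \eqref{eq:opt}, the expected regret averaged over the instances is at least $(\alpha/2)^jHK/8$, so some instance attains this bound.
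\end{proof}

\paragraph{Remark.}
If the environment may choose the initial states, small atoms do not help, in agreement with the lower bound of \citet{zhao2023}. To see this, take $j=0$ but $q=\lfloor d/2\rfloor-1$ locks, all ending in the goal, and suppose that $B\ge1$ and $q$ divides $K$. Split the episodes into $q$ equal intervals, and start those of interval $t$ in lock $t$ with a uniform serial number. Cutting the deployments at the interval boundaries leaves at most $N+q$ pieces. Run the simulation with one block opened per piece, and let a piece that opens no block follow the true MDP.

If $N\le q(B-1)/2$, then at most $q/2$ intervals contain more than $B$ pieces. Outside the first two bad events, every policy used in the other intervals earns at most half the optimal value from its starting distribution. So the expected regret is $\Omega(HK)$. When $H\ge8D$, avoiding this takes $\Omega(dH/\log K)$ switches, however small $\alpha$ is.

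\end{document}
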